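# Minimax Optimal Online AUC Maximization with One Adaptively Stored Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest online methods for pairwise learning pair each sample with its predecessor, and adaptive stepsizes have been proposed to accelerate them. We show that, for AUC maximization, a polynomial acceleration comes from adapting the *pair*. Our algorithm stores one hard sample and sets its stepsize from that sample's age. It makes one pass, uses $\mathcal O(d)$ memory and time per sample, and has no tuning parameter. For every margin profile of separable data and every class imbalance, its AUC error is within a universal constant of the dimension-free minimax error over all learners, offline and nonlinear ones included. We also determine the optimal rate of gradient methods that use consecutive pairs. No scalar stepsize, momentum, or nonincreasing surrogate loss improves that rate. With $K$ samples and a bounded margin density, the two rates are $K^{-2/3}$ and $K^{-1/2}$, and a FIFO or reservoir buffer needs $\Omega(K^{1/3})$ slots to match our single slot.

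## 1 Introduction

Let $\mathcal P$ be a distribution of samples $\xi=(\boldsymbol x,y)\in\mathbb R^d\times\{\pm1\}$, with class probabilities $\pi_\pm$ and class-conditional feature laws $\mathcal P_\pm$. For independent $\boldsymbol x^\pm\sim\mathcal P_\pm$, maximizing the area under the ROC curve (AUC) of a linear score means minimizing

$$\operatorname{err}(\boldsymbol w):=\mathbb P\big(\langle\boldsymbol w,\boldsymbol x^+-\boldsymbol x^-\rangle<0\big)+\tfrac12\mathbb P\big(\langle\boldsymbol w,\boldsymbol x^+-\boldsymbol x^-\rangle=0\big).\tag{1}$$

Pairwise methods take gradient steps on a surrogate $\ell(\langle\boldsymbol w,\boldsymbol x^+-\boldsymbol x^-\rangle)$. Offline methods can use all pairs. Online methods pair the new sample with a buffer of $s$ earlier ones (Zhao et al., 2011; Kar et al., 2013). The online gradient descent (OGD) of Yang et al. (2021) keeps only the previous sample.

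Sun et al. (2023) added momentum and an adaptive stepsize to OGD, obtaining AOGD. They proved an accelerated rate under the hypothesis that the sum $v^K$ of squared gradient norms satisfies $\mathbb E\sqrt{v^K}=\mathcal O(K^\alpha)$ with $\alpha<1/2$, and they tested AOGD on AUC maximization. They noted that the hypothesis lacks a justification, and they asked for lower bounds.

The hypothesis is natural for separable data, where few pairs have a nonzero hinge gradient. We therefore ask how fast a method with one stored sample can rank such data, and which kind of adaptivity it needs. Table 1 gives the answer in a basic case.

*Table 1: Dimension-free worst-case AUC error for separable data with bounded margin density and fixed class probabilities. The gradient methods in the second row are specified in Section 2.4.*

| Method | Stored samples | Error | Result |
|---|---|---|---|
| OGD and tuned AOGD | $1$ | $\Theta(K^{-1/2})$ | Theorems 3, 4 |
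| Gradient methods with a FIFO or reservoir buffer | $s$ | $\Omega((sK)^{-1/2})$ | Theorem 3 |
| **Algorithm 1** | $1$ | $\mathcal O(K^{-2/3})$ | Theorem 2 |
| Any learner | $K$ | $\Omega(K^{-2/3})$ | Theorem 2 |

### 1.1 The Hardest-Anchor Online Gradient Descent

Given $\boldsymbol w$, order samples by their score $\langle\boldsymbol w,\boldsymbol x\rangle$. Break ties with independent uniform tags, drawn once per sample, and write $\prec$ for the resulting order. Of two positives the lower is *harder*, and of two negatives the higher is harder. A positive $\xi$ and a negative $\xi'$ are *inverted* if $\xi\prec\xi'$. We call the stored sample the *anchor*.

---

**Algorithm 1** Hardest-Anchor Online Gradient Descent (HOGD)

**Initialization:** $\boldsymbol w=\boldsymbol 0$, no anchor, $\sigma$ uniform on $\{\pm1\}$

**for** $k=1,2,3,\ldots$

- **step 1:** record $\boldsymbol w^k=\boldsymbol w$ and receive $\xi^k$.
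- **step 2:** if $y^k=\sigma$, and either there is no anchor or $\xi^k$ is harder than the anchor, make $\xi^k$ the anchor and set $k_0=k$.
- **step 3:** if $\xi^k$ is the second sample since time $k_0$ to be inverted with the anchor, set $\boldsymbol g=-(\boldsymbol x^+-\boldsymbol x^-)/\sqrt{k-k_0}$, where $\boldsymbol x^\pm$ are the features of this pair. Otherwise go to the next round.
- **step 4:** set $\boldsymbol w\leftarrow\boldsymbol w-\boldsymbol g$, discard the anchor, and redraw $\sigma$ uniformly.

**End for**

---

After $K$ rounds, the output $\hat{\boldsymbol w}$ is a uniformly random one of $\boldsymbol w^1,\ldots,\boldsymbol w^K$. Maintaining it takes one extra vector.

The update in step 4 can also be that of AOGD, namely

$$\boldsymbol m\leftarrow\theta\boldsymbol m+(1-\theta)\boldsymbol g,\qquad v\leftarrow v+\|\boldsymbol g\|^2,\qquad \boldsymbol w\leftarrow\mathbf{Proj}_{\mathcal K}\big(\boldsymbol w-\eta\boldsymbol m/\sqrt v\big),\tag{2}$$

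where $0\le\theta<1$ and $\boldsymbol m$ starts at $\boldsymbol 0$. By **step 4′** we mean step 4 with update (2), where $\mathcal K$ is the unit ball, $\eta=1$, $v$ starts at $0$, and $\boldsymbol 0/0:=\boldsymbol 0$. We set $\Lambda:=1$ for step 4 and $\Lambda:=4/(1-\theta)$ for step 4′.

### 1.2 Comparison with Closely Related Works

1) Sun et al. (2023) and Yang et al. (2021) bound surrogate objectives for consecutive pairs. We bound the AUC error itself, from above and below, and obtain a polynomially better rate at the same cost.

2) Wang et al. (2013) give a perceptron-type bound for online ranking in terms of the pairwise hinge loss. In the setting of Table 1, even a bound of the form "hinge risk of $\boldsymbol u$ plus $\|\boldsymbol u\|^2/K$" yields only $K^{-1/2}$. Theorem 1 uses a rank-normalized hinge risk instead.

3) Kar et al. (2013, Section 5) analyze buffer policies that ignore the data, and leave data-aware policies to future work. We analyze a data-aware policy and prove that it is polynomially better.

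4) Mining hard examples is a familiar heuristic (Schroff et al., 2015). Setting a stepsize from the waiting time for a ranking violation is the idea of WARP (Weston et al., 2011). To our knowledge, the anchor rule, the square-root weight, and the optimality theory are new.

### 1.3 Challenges in the Analysis and Difference from Existing Analysis

Analyses of OGD and AOGD show that the stochastic gradient is almost unbiased for a surrogate risk. That approach is unavailable here, because the anchor is an extreme order statistic and its age determines the stepsize.

We follow the outline of the perceptron argument (Novikoff, 1962; Freund & Schapire, 1999), with the sum of squared stepsizes in place of the number of mistakes. Two facts make this work.

First, an anchor that is inverted with a fraction $b$ of the stream receives a step of about $\sqrt b$. Squared steps therefore accumulate at a rate comparable to the probability that a random pair is inverted. Waiting for the second inversion avoids a logarithmic loss in this estimate.

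Second, harder anchors receive larger expected steps. A rearrangement inequality then bounds the progress towards any comparator in terms of that comparator's score quantiles.

### 1.4 Contributions

- We prove an error bound for HOGD that holds for every distribution with bounded features (Theorem 1).
- We determine the dimension-free minimax AUC error for every margin profile and class imbalance, up to universal constants. HOGD attains it without knowing either (Theorem 2). It is also optimal for a family of overlapping classes (Proposition 1).
- We prove a lower bound for gradient methods whose pairing ignores the features (Theorem 3). OGD and AOGD match it, and AOGD does satisfy the hypothesis $\alpha<1/2$ under power-law margins (Theorem 4).

### 1.5 Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\boldsymbol e_0,\boldsymbol e_1,\ldots$ are orthonormal, and $(t)_+:=\max\{t,0\}$. The letter $C$ denotes universal constants. The error of a nonlinear scoring function is defined as in (1). We write

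$$n:=\pi_+\pi_-K,$$

which is within a factor of two of the expected size of the smaller class.

### 1.6 Organization

Section 2 states the results, Section 3 discusses further literature, and Section 4 concludes. The appendices contain all proofs.

## 2 Convergence Analysis

### 2.1 Assumptions

A *margin profile* is a pair of nondecreasing functions $\phi_\pm:(0,\infty)\to[0,1]$ that equal $1$ on $[1/8,\infty)$. The last condition only says that no margin above $1/8$ is promised.

- **Assumption 1:** *The samples are i.i.d., $\pi_\pm>0$, and $\|\boldsymbol x\|\le1$ almost surely.*
- **Assumption 2:** *There are $\boldsymbol w^*$ with $\|\boldsymbol w^*\|\le1$ and $t^*\in\mathbb R$ such that the margin $\Gamma:=y(\langle\boldsymbol w^*,\boldsymbol x\rangle-t^*)$ is almost surely positive, and $\mathcal P_\pm(\Gamma\le\gamma)\le\phi_\pm(\gamma)$ for all $\gamma>0$.*

The dimension is unrestricted. Our main example is the power law

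$$\phi_\pm(\gamma)=\min\{1,(\rho\gamma)^\beta\},\qquad\rho\ge8,\quad\beta>0.\tag{3}$$

The case $\beta=1$ holds when the margin has density at most $\rho$ in each class.

### 2.2 General Cases

Fix $\boldsymbol u\in\mathbb R^d$. Let $Q^+(p)$ be the $p$-quantile of $\langle\boldsymbol u,\boldsymbol x^+\rangle$, and let $Q^-(q)$ be the $(1-q)$-quantile of $\langle\boldsymbol u,\boldsymbol x^-\rangle$. Define

$$\Delta_{\boldsymbol u}(p,q):=Q^+(p)-Q^-(q),\qquad L(\boldsymbol u):=\int_0^1\!\!\int_0^1\Big(1-\frac{\Delta_{\boldsymbol u}(p,q)}{\sqrt{\pi_+p+\pi_-q}}\Big)_+dp\,dq .$$

**Theorem 1.** *Let Assumption 1 hold and $K\ge2$. Then HOGD satisfies*

$$\mathbb E\operatorname{err}(\hat{\boldsymbol w})\le C\inf_{\boldsymbol u\in\mathbb R^d}\Big\{L(\boldsymbol u)+\frac{\Lambda^2\|\boldsymbol u\|^2}{n}\Big\}.$$

Without its denominator, $L$ would be the usual pairwise hinge risk, which asks every pair for a score gap of $1$. In contrast, $L$ asks for a gap of at most $\sqrt h$ when both samples lie in the hardest fraction $h$ of their classes. This is the source of the acceleration.

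### 2.3 Separable Cases

For a margin profile, define

$$\Psi_n:=\sup_{\gamma>0}\min\Big\{\phi_+(\gamma)\phi_-(\gamma),\ \frac{\pi_+\phi_+(\gamma)+\pi_-\phi_-(\gamma)}{n\gamma^2}\Big\}.$$

**Theorem 2.** *Fix $\pi_\pm$, a margin profile, and $K\ge2$. Then*

$$\frac{\Psi_n}{256}\le\inf_{\hat f}\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat f)\le\sup_{\mathcal P}\mathbb E\operatorname{err}(\hat{\boldsymbol w})\le C\Lambda^2\Psi_n .$$

*Here $\mathcal P$ ranges over distributions satisfying Assumptions 1 and 2, and $\hat f$ ranges over all randomized learners that map $K$ samples to a scoring function.*

Thus storing all samples, using all pairs, knowing the profile, and allowing nonlinear scores improve the worst-case error by at most a constant factor.

### 2.4 Oblivious Pairing

Let $E$ be a random set of index pairs $(i,j)$ with $y^i=1$ and $y^j=-1$. We call $E$ *oblivious* if it is independent of the features given the labels. Let $\operatorname{cone}(E)$ be the set of nonnegative combinations of the vectors $\boldsymbol x^i-\boldsymbol x^j$, $(i,j)\in E$.

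Consider a gradient method that starts at $\boldsymbol 0$ and uses the pairs in $E$ with a nonincreasing surrogate $\ell$, convex or not. Its negative gradients lie in $\operatorname{cone}(E)$. Hence so do its iterates, under any nonnegative scalar stepsizes, momentum as in (2), projections onto centered balls, and averaging. This covers OGD and AOGD with both losses tested by Sun et al. (2023). Define

$$\Phi_T:=\sup_{\gamma>0}\min\Big\{\phi_+(\gamma)\phi_-(\gamma),\ \frac1{T\gamma^2}\Big\}.$$

**Theorem 3.** *Fix $\pi_\pm$, a margin profile, and $T>0$. There is a distribution satisfying Assumptions 1 and 2 such that, for every oblivious $E$ with $\mathbb E|E|\le T$ and every rule for choosing $\boldsymbol w\in\operatorname{cone}(E)$,*

$$\mathbb E\operatorname{err}(\boldsymbol w)\ge\Phi_T/2048 .$$

The rule may even know the distribution. Consecutive pairing has $\mathbb E|E|\le2n$, and $\Phi_{2n}\ge\Phi_n/2$. The next theorem shows that the resulting lower bound is tight.

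**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\boldsymbol w^0=\boldsymbol w^1=\boldsymbol 0$, and let $\boldsymbol g^k$ be the hinge subgradient at $\boldsymbol w^k$ on the pair $(\xi^{k-1},\xi^k)$, for $1\le k\le K$, taken to be zero at the kink. Run either*

- *OGD with stepsize $1/8$ and no projection (in which case put $\theta=0$), or*
- *AOGD (2) on the centered ball of radius $D=\sqrt{8n\Phi_n}$, with $\eta=D$ and $v^0=64D^2$.*

*Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\operatorname{err}(\boldsymbol w^k)\le\frac{C\,\Phi_n}{(1-\theta)^2},\qquad \mathbb E\sum_{k=1}^K\|\boldsymbol g^k\|^2\le\frac{C\,n\Phi_n}{(1-\theta)^2}.$$

**Corollary 1.** *For the profile (3) and $n,T\ge\rho^2$,*

$$\Psi_n=\Big(\frac{\rho^2}{n}\Big)^{\min\{1,\frac{2\beta}{2+\beta}\}},\qquad\Phi_T=\Big(\frac{\rho^2}{T}\Big)^{\frac\beta{1+\beta}}.$$

So HOGD is polynomially faster than OGD and AOGD for every $\beta>0$. Now fix $\rho$, $\pi_\pm$, and $\beta\le2$. An oblivious buffer of size $s$ generates at most $sK$ pairs, so it needs $s=\Omega(K^{\beta/(2+\beta)})$ to match HOGD. In this range, the minimax AUC rate is the square of the rate $K^{-\beta/(2+\beta)}$ that the perceptron mistake bound gives for classification.

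**Remark 1.** Under (3), Theorem 4 verifies the growth hypothesis of Sun et al. (2023) with $\alpha=1/(2+2\beta)<1/2$. However, OGD with a fixed stepsize attains the same AUC rate, and Theorem 3 shows that no tuning of AOGD improves it. In these problems, slow gradient growth gives no advantage over OGD in worst-case order. This is compatible with the practical gains they observed.

### 2.5 Overlapping Cases

HOGD stays optimal when the classes overlap near the threshold.

**Proposition 1.** *Let $0<\beta\le2$, $n\ge\rho^2$, and $0\le\kappa\le1/\rho$. Consider the distributions that satisfy Assumption 1, and satisfy Assumption 2 for the profile (3) with $\Gamma+\kappa$ in place of $\Gamma$. Up to universal constants, their minimax error is*

$$(\rho\kappa)^{2\beta}+(\rho^2/n)^{2\beta/(2+\beta)},$$

*and HOGD with step 4 attains it.*

## 3 More Related Works

Clémençon et al. (2008) proved fast rates for empirical ranking risk minimization over VC classes. They observed that using all pairs has a variance advantage over using independent pairs, which is a conceptual precursor of our separation. For linear scores their bounds depend on the dimension. Clémençon & Robbiano (2011) studied minimax ranking rates under nonparametric smoothness assumptions.

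For the square loss, buffers can be avoided by storing moments (Gao et al., 2013) or by a saddle-point reformulation (Ying et al., 2016). Ding et al. (2015) use coordinatewise adaptive stepsizes. These guarantees concern the surrogate objective.

In the offline setting, Gultekin & Paisley (2019) analyze uniformly subsampled pairs, Shen & Lin (2017) select pairs actively, and Davy et al. (2026) study sampling techniques for pairwise losses.

## 4 Conclusions

We determined the dimension-free minimax AUC error under every margin profile and attained it in one pass with one stored sample. Gradient methods with consecutive pairs and scalar stepsizes are polynomially slower under power-law margins. The optimizer need not change: the AOGD update becomes minimax optimal when it is fed the age-weighted anchor pairs.

**Limitation and future work.** For general noisy data, Theorem 1 has a constant in front of $L(\boldsymbol u)$, so it is not an excess risk bound. We claim optimality only in the settings of Theorem 2 and Proposition 1. The hard distributions depend on the sample size and have growing dimension. Theorem 3 does not cover coordinatewise stepsizes or nonmonotone losses. We have not optimized constants or run experiments. An extension to metric learning remains open.

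## A Proofs of Results in the General Scenario

### A.1 Technical Lemmas

The first lemma is a standard AdaGrad bound, with momentum handled as in Alacaoglu et al. (2020).

**Lemma 1.** *Apply (2) to any vectors $\boldsymbol g^1,\ldots,\boldsymbol g^t$ on the centered ball of radius $D$, with $\eta=D$, $\boldsymbol w^1=\boldsymbol 0$, and $v^0\ge0$. For $\|\boldsymbol u\|\le D$,*

$$\sum_{k=1}^t\langle\boldsymbol g^k,\boldsymbol w^k-\boldsymbol u\rangle\le\frac{4D\sqrt{v^t}}{1-\theta}.$$

**A stopped stream.** Put $\delta:=1/K$. For the analysis, each round independently delivers a stop symbol with probability $\delta$, and a tagged sample otherwise. Let $G$ be the first round with a stop symbol, so $\mathbb EG=K$. Let $\mu_\pm$ be the sub-probability laws of tagged positives and negatives in one round. Their masses are $\lambda_\pm:=(1-\delta)\pi_\pm$. The $\mu_+\otimes\mu_-$ measure of the inverted pairs is

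$$\varepsilon(\boldsymbol w):=\lambda_+\lambda_-\operatorname{err}(\boldsymbol w).$$

We also define

$$\ell_{\boldsymbol u}(r,a):=\Big(1-\frac{\Delta_{\boldsymbol u}(r/\lambda_+,a/\lambda_-)}{\sqrt{r+a}}\Big)_+,\qquad\tilde L(\boldsymbol u):=\int_0^{\lambda_-}\!\!\int_0^{\lambda_+}\ell_{\boldsymbol u}(r,a)\,dr\,da .$$

A change of variables gives

$$\tilde L(\sqrt{1-\delta}\,\boldsymbol u)=\lambda_+\lambda_-L(\boldsymbol u).\tag{4}$$

**Epochs.** An *epoch* starts with no anchor and a fresh $\sigma$, and ends with an update or a stop symbol. Let $\tau$ be its number of rounds. If it ends with an update, put $c:=(k-k_0)^{-1/2}$ and $\boldsymbol z:=c(\boldsymbol x^+-\boldsymbol x^-)$. Otherwise put $c:=0$ and $\boldsymbol z:=\boldsymbol 0$.

The vector $\boldsymbol w$ is constant during an epoch. Given the past, the law of the epoch depends only on $\boldsymbol w$. In Lemmas 2–4, $\boldsymbol w$ is fixed and $\mathbb E_\pm$ denotes expectation over one epoch given $\sigma=\pm1$.

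Suppose $\sigma=-1$. For a tagged negative $\xi$, define

$$a(\xi):=\mu_-\{\xi'\succ\xi\},\qquad b(\xi):=\mu_+\{\xi'\prec\xi\},\qquad\nu(\xi):=a(\xi)+b(\xi)+\delta .$$

Ties have probability zero, so the image of $\mu_-$ under $a$ is Lebesgue measure on $(0,\lambda_-)$. Let $\bar{\boldsymbol x}(\xi)$ be the mean feature of a positive conditioned to lie below $\xi$. Points with $b=0$ contribute nothing to the integrals below.

Let $U(\xi)$ be the expected number of rounds of the epoch that begin with no anchor or with an anchor below $\xi$. Then $U$ is nondecreasing along $\prec$, and $U\le\mathbb E_-\tau$. Set

$$J_-:=\int U\,\frac{b^2}{\nu}\,d\mu_- .$$

Replacing $(\boldsymbol x,y)$ by $(-\boldsymbol x,-y)$ and reversing the tags exchanges the two values of $\sigma$. This reflection preserves $\boldsymbol z$, $\varepsilon$, and $\tilde L$. It defines $J_+$ and transfers Lemmas 2 and 3 to $\sigma=+1$. Put $J(\boldsymbol w):=(J_++J_-)/2$.

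**Lemma 2.** *We have $\mathbb E_-c^2\le J_-$ and*

$$\mathbb E_-\boldsymbol z=\int W(\xi)\big(\bar{\boldsymbol x}(\xi)-\boldsymbol x\big)\,d\mu_-(\xi),$$

*where $W$ is nondecreasing along $\prec$ and satisfies $Ub^2\nu^{-3/2}/\sqrt2\le W\le Ub^2\nu^{-3/2}$.*

**Lemma 3.** *For every $\boldsymbol u$,*

$$\mathbb E_-\langle\boldsymbol u,\boldsymbol z\rangle\ge J_-/3-\big(\tilde L(\boldsymbol u)+\delta^2/3\big)\,\mathbb E_-\tau .$$

**Lemma 4.** *With $\sigma$ uniform, $\big(\varepsilon(\boldsymbol w)-2\delta^2\big)\,\mathbb E\tau\le150\,J(\boldsymbol w)$.*

### A.2 Proof of Theorem 1

Index the epochs up to time $G$ by $j$, and let $\boldsymbol w_j$ be the parameter during epoch $j$. Every update uses an inverted pair, so $\langle\boldsymbol w_j,\boldsymbol z_j\rangle\le0$. We claim that

$$\Big\|\sum_j\boldsymbol z_j\Big\|^2\le\Lambda^2\sum_j\|\boldsymbol z_j\|^2\le4\Lambda^2\sum_jc_j^2.\tag{5}$$

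For step 4, the first inequality follows by telescoping $\|\boldsymbol w_j+\boldsymbol z_j\|^2\le\|\boldsymbol w_j\|^2+\|\boldsymbol z_j\|^2$. For step 4′, apply Lemma 1 to the updates $\boldsymbol g^j=-\boldsymbol z_j$, drop the nonnegative terms $\langle\boldsymbol g^j,\boldsymbol w_j\rangle$, and maximize over $\|\boldsymbol u\|\le1$. The second inequality uses $\|\boldsymbol z_j\|\le2c_j$.

Let $S:=\mathbb E\sum_jJ(\boldsymbol w_j)$. There are at most $G$ epochs and $J\le K$, so $S$ is finite and the tower property applies term by term. Also $\sum_j\tau_j=G$. Average Lemmas 2 and 3 over $\sigma$ and sum over epochs. Together with (5) and Jensen's inequality, this gives

$$\frac S3-K\Big(\tilde L(\boldsymbol u)+\frac{\delta^2}3\Big)\le\mathbb E\Big\langle\boldsymbol u,\sum_j\boldsymbol z_j\Big\rangle\le2\Lambda\|\boldsymbol u\|\sqrt S\le\frac S6+6\Lambda^2\|\boldsymbol u\|^2 .$$

Apply this to $\sqrt{1-\delta}\,\boldsymbol u$ and use (4) to get

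$$S\le6K\lambda_+\lambda_-L(\boldsymbol u)+36\Lambda^2\|\boldsymbol u\|^2+2\delta .$$

By Lemma 4,

$$\mathbb E\sum_{k\le G}\varepsilon(\boldsymbol w^k)=\mathbb E\sum_j\tau_j\,\varepsilon(\boldsymbol w_j)\le150S+2\delta .$$

Given $G\ge k$, the iterate $\boldsymbol w^k$ has the same law as in the unstopped algorithm. Moreover, $\mathbb P(G\ge k)=(1-\delta)^{k-1}\ge e^{-1}$ for $k\le K$. Dividing by $K\lambda_+\lambda_-\ge n/4$ therefore yields

$$\mathbb E\operatorname{err}(\hat{\boldsymbol w})\le C\Big(L(\boldsymbol u)+\frac{\Lambda^2\|\boldsymbol u\|^2+\delta}{n}\Big).$$

If $\|\boldsymbol u\|\ge1/8$, then $\delta\le32\|\boldsymbol u\|^2$, which gives the claimed bound. If $\|\boldsymbol u\|<1/8$, then $\Delta_{\boldsymbol u}\le1/4$. The square $p,q\ge1/2$ then contributes at least $1/8$ to $L(\boldsymbol u)$, and the claimed bound follows from $\operatorname{err}\le1$. ∎

## B Proofs of the Minimax Results

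### B.1 Proof of Theorem 2

**Upper bound.** Take $\boldsymbol u=\sqrt{n\Psi_n}\,\boldsymbol w^*$. For $p,q\in(0,1)$, put $\gamma:=\Delta_{\boldsymbol w^*}(p,q)$. This is the sum of a $p$-quantile of the positive margins and a $q$-quantile of the negative margins. Both quantiles are positive, so

$$\gamma>0,\qquad p\le\phi_+(\gamma),\qquad q\le\phi_-(\gamma).$$

The integrand of $L(\boldsymbol u)$ is thus at most $1$. It is nonzero only if

$$n\Psi_n\gamma^2<\pi_+p+\pi_-q\le\pi_+\phi_+(\gamma)+\pi_-\phi_-(\gamma).$$

By the definition of $\Psi_n$, this forces $\phi_+(\gamma)\phi_-(\gamma)\le\Psi_n$. So the integrand is supported on a union of rectangles $[0,\phi_+(\gamma)]\times[0,\phi_-(\gamma)]$, each of area at most $\Psi_n$. These rectangles are nested, hence $L(\boldsymbol u)\le\Psi_n$. Since $\|\boldsymbol u\|^2/n\le\Psi_n$, Theorem 1 gives the upper bound.

**Lower bound.** The supremum defining $\Psi_n$ may be restricted to $\gamma\le1/8$. Fix such a $\gamma$. By symmetry, assume $\pi_+\phi_+(\gamma)\ge\pi_-\phi_-(\gamma)$. Put

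$$l:=\Big\lceil\frac1{8\gamma^2}\Big\rceil,\qquad p_0:=\phi_+(\gamma),\qquad q_0:=\min\Big\{\phi_-(\gamma),\frac{l}{2\pi_-K}\Big\}.$$

Let $H$ be a uniformly random $l$-subset of $\{1,\ldots,l+4K\}$, and define the classes as follows.

- With probability $p_0$, a positive is $\boldsymbol e_i$ with $i$ uniform in the complement of $H$. Otherwise it is $\boldsymbol e_0$.
- With probability $q_0$, a negative is $\boldsymbol e_j$ with $j$ uniform in $H$. Otherwise it is $-\boldsymbol e_0$.

Take $\boldsymbol w^*=\frac12\boldsymbol e_0-2\gamma\sum_{j\in H}\boldsymbol e_j$ and $t^*=-\gamma$. Then $\|\boldsymbol w^*\|^2\le\frac14+\frac12+4\gamma^2\le1$. The points $\pm\boldsymbol e_0$ have margin at least $3/8$, and all other points have margin $\gamma$. So Assumption 2 holds for every $H$.

Draw an independent test pair. With probability $p_0q_0$ it has the form $(\boldsymbol e_i,\boldsymbol e_j)$ with $i,j\ge1$. Given this, $\boldsymbol e_i$ occurs in the training data with probability at most $1/4$. Likewise, $\boldsymbol e_j$ occurs with probability at most $K\pi_-q_0/l\le1/2$. Hence both are unseen with probability at least $1/4$.

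For training data containing neither point, the map

$$(H,i,j)\mapsto\big((H\setminus\{j\})\cup\{i\},\,j,\,i\big)$$

preserves the joint probability. So every learner has conditional error $1/2$ on this event. Its error averaged over $H$ is at least

$$\frac{p_0q_0}8\ge\frac1{128}\min\Big\{\phi_+\phi_-,\frac{\pi_+\phi_+}{n\gamma^2}\Big\}\ge\frac1{256}\min\Big\{\phi_+\phi_-,\frac{\pi_+\phi_++\pi_-\phi_-}{n\gamma^2}\Big\},$$

where $\phi_\pm=\phi_\pm(\gamma)$. Taking the supremum over $\gamma$ finishes the proof. ∎

### B.2 Proof of Corollary 1

Put $t=\rho\gamma$. Both suprema may be restricted to $t\le1$. For $\Psi_n$, we maximize $\min\{t^{2\beta},t^{\beta-2}\rho^2/n\}$. If $\beta\le2$, the maximum is at the crossing point $t^{2+\beta}=\rho^2/n$. If $\beta\ge2$, it is at $t=1$. For $\Phi_T$, the terms $t^{2\beta}$ and $t^{-2}\rho^2/T$ cross at $t^{2+2\beta}=\rho^2/T$. ∎

### B.3 Proof of Proposition 1

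Put $h:=\max\{p,q\}$. The quantile argument in Appendix B.1 gives $\Delta_{\boldsymbol w^*}(p,q)\ge h^{1/\beta}/\rho-2\kappa$. Define

$$h_0:=\max\big\{(4\rho\kappa)^\beta,\ (\rho^2/n)^{\beta/(2+\beta)}\big\},\qquad R:=2\rho\,h_0^{1/2-1/\beta},\qquad\boldsymbol u:=R\boldsymbol w^* .$$

If $h\ge h_0$, then $\Delta_{\boldsymbol u}\ge Rh^{1/\beta}/(2\rho)\ge\sqrt h$, because $\beta\le2$. The integrand of $L(\boldsymbol u)$ vanishes there.

If $h<h_0$, then $\Delta_{\boldsymbol u}\ge-2R\kappa\ge-\sqrt{h_0}$. Since $\max\{\pi_+,\pi_-\}\ge1/2$,

$$L(\boldsymbol u)\le h_0^2+\sqrt{h_0}\int_0^{h_0}\!\!\int_0^{h_0}\sqrt{2/p}\;dp\,dq\le4h_0^2 .$$

Also $R^2/n\le4h_0^2$. Theorem 1 now gives the upper bound.

For the lower bound, the family contains the separable distributions with profile (3). Theorem 2 therefore supplies the second term. For the first term, place mass $(\rho\kappa)^\beta$ of each class at $\boldsymbol 0$ and the rest at $y\boldsymbol e_0$. This distribution belongs to the family, with $\boldsymbol w^*=\boldsymbol e_0$ and $t^*=0$. Every scoring function has error at least $(\rho\kappa)^{2\beta}/2$ on it. ∎

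## C Proofs of Results on Oblivious Pairing

### C.1 Proof of Theorem 3

Choose $\gamma\le1/8$ at which the minimum defining $\Phi_T$ is at least $\Phi_T/2$. Put $l:=\lfloor1/(2\gamma^2)\rfloor$, so that $l\ge32$ and $l\ge1/(4\gamma^2)$. Choose $p_0\le\phi_+(\gamma)$ and $q_0\le\phi_-(\gamma)$ with

$$p_0q_0=\min\{\phi_+(\gamma)\phi_-(\gamma),\ l/(8T)\}\ge\Phi_T/64 .$$

Let $\boldsymbol o:=0.9\,\boldsymbol e_0-\frac2l\sum_{i=1}^l\boldsymbol e_i$, so $\|\boldsymbol o\|^2=0.81+4/l\le1$. With $i$ uniform in $\{1,\ldots,l\}$, define the classes as follows.

- A positive is $\boldsymbol e_i$ with probability $p_0$, and $\boldsymbol o$ otherwise.
- A negative is $-\boldsymbol e_i$ with probability $q_0$, and $-\boldsymbol o$ otherwise.

Take $\boldsymbol w^*=0.7\,\boldsymbol e_0+\gamma\sum_{i=1}^l\boldsymbol e_i$ and $t^*=0$. Then $\|\boldsymbol w^*\|\le1$, and the margins are $\gamma$ and $0.63-2\gamma>1/8$. So Assumption 2 holds.

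Every difference $\boldsymbol x^+-\boldsymbol x^-$ has the form $\boldsymbol e_i+\boldsymbol e_j$, $\boldsymbol e_i+\boldsymbol o$, or $2\boldsymbol o$. Let $I$ be the set of indices that occur in a difference of the first form among the pairs of $E$. Since $E$ is oblivious,

$$\mathbb E|I|\le2Tp_0q_0\le l/4 .$$

Any $\boldsymbol w\in\operatorname{cone}(E)$ equals $\sum_{i=1}^l\alpha_i(\boldsymbol e_i+\boldsymbol o)+\alpha_0\boldsymbol o$ plus a vector supported on $I$, with all $\alpha_i\ge0$. Hence for $i\in\{1,\ldots,l\}\setminus I$,

$$w_i\le\alpha_i-\frac2l\sum_{j=1}^l\alpha_j .$$

The right side is positive for at most $l/2$ indices. So a fraction at least $(1/2-|I|/l)_+$ of the indices have $w_i\le0$. If $w_i\le0$ and $w_j\le0$, the pair $(\boldsymbol e_i,-\boldsymbol e_j)$ is misranked or tied. By Jensen's inequality,

$$\mathbb E\operatorname{err}(\boldsymbol w)\ge\frac{p_0q_0}2\,\mathbb E\Big(\frac12-\frac{|I|}l\Big)_+^2\ge\frac{p_0q_0}{32}\ge\frac{\Phi_T}{2048}.\qquad∎$$

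### C.2 Proof of Theorem 4

In both cases put $D:=\sqrt{8n\Phi_n}$, $\gamma:=2/D$, and $\boldsymbol u:=D\boldsymbol w^*$. Since $1/(n\gamma^2)=2\Phi_n>\Phi_n$, we have $\phi_+(\gamma)\phi_-(\gamma)\le\Phi_n$.

When $y^{k-1}\ne y^k$, let $\boldsymbol d^k$ be the positive feature minus the negative one. Call such a round *active* if $\langle\boldsymbol w^k,\boldsymbol d^k\rangle<1$. Then $\boldsymbol g^k=-\boldsymbol d^k$ in active rounds, and $\boldsymbol g^k=\boldsymbol 0$ in all other rounds.

Let $M$ count the active rounds. Let $M_0$ count the rounds with opposite labels and both margins at most $\gamma$, so $\mathbb EM_0\le2n\Phi_n$. In the latter rounds $\langle\boldsymbol u,\boldsymbol d^k\rangle\ge0$. In all other rounds with opposite labels, $\langle\boldsymbol u,\boldsymbol d^k\rangle\ge2$. Therefore

$$M-2M_0\le\sum_{k=1}^K\langle\boldsymbol g^k,\boldsymbol w^k-\boldsymbol u\rangle .$$

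For OGD, telescoping $\|\boldsymbol w^k-\boldsymbol u\|^2$ bounds the right side by $4D^2+M/4$. For AOGD, Lemma 1 bounds it by

$$\frac{4D\sqrt{64D^2+4M}}{1-\theta}\le\frac M2+\frac{64D^2}{(1-\theta)^2}.$$

In both cases $\mathbb EM\le Cn\Phi_n/(1-\theta)^2$. The gradient bound follows from $\|\boldsymbol g^k\|\le2$.

For the error, we use the one-step shift of Yang et al. (2021). Both methods satisfy $\|\boldsymbol w^k-\boldsymbol w^{k-1}\|\le1/4$. So a round with opposite labels and $\langle\boldsymbol w^{k-1},\boldsymbol d^k\rangle\le0$ is active. Since $\boldsymbol w^{k-1}$ is independent of $(\xi^{k-1},\xi^k)$,

$$2\pi_+\pi_-\sum_{k=1}^K\mathbb E\operatorname{err}(\boldsymbol w^{k-1})\le\mathbb EM .$$

Dividing by $2n$ completes the proof. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

Initial steps with $v^k=0$ have no effect, so we discard them. Put $\eta_k:=D/\sqrt{v^k}$, which is nonincreasing. Put $B_k:=\langle\boldsymbol m^k,\boldsymbol w^k-\boldsymbol u\rangle$ and $B_0:=0$.

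By convexity, $\|\boldsymbol m^k\|^2\le(1-\theta)\sum_{j\le k}\theta^{k-j}\|\boldsymbol g^j\|^2$. Hence $B_t\le2D\sqrt{v^t}$, and

$$\sum_k\eta_k\|\boldsymbol m^k\|^2\le\sum_j\eta_j\|\boldsymbol g^j\|^2\le2D\sum_j\big(\sqrt{v^j}-\sqrt{v^{j-1}}\big)\le2D\sqrt{v^t}.$$

The projection is nonexpansive, so

$$B_k\le\frac{\|\boldsymbol w^k-\boldsymbol u\|^2-\|\boldsymbol w^{k+1}-\boldsymbol u\|^2}{2\eta_k}+\frac{\eta_k}2\|\boldsymbol m^k\|^2 .$$

Summation by parts gives $\sum_kB_k\le2D^2/\eta_t+D\sqrt{v^t}=3D\sqrt{v^t}$. Finally,

$$(1-\theta)\langle\boldsymbol g^k,\boldsymbol w^k-\boldsymbol u\rangle=B_k-\theta\langle\boldsymbol m^{k-1},\boldsymbol w^k-\boldsymbol u\rangle\le B_k-\theta B_{k-1}+\theta\eta_{k-1}\|\boldsymbol m^{k-1}\|^2,$$

where the last term is zero for $k=1$. The right sides sum to at most

$$(1-\theta)\sum_kB_k+\theta B_t+2\theta D\sqrt{v^t}\le4D\sqrt{v^t}.\qquad∎$$

### D.2 Proof of Lemma 2

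Suppose the negative $\xi$ has just become the anchor. Call a later round *relevant* if it delivers a harder negative, a positive inverted with $\xi$, or the stop symbol. These three types have probabilities $a$, $b$, and $\delta$.

The anchor $\xi$ produces an update exactly when the first two relevant rounds both deliver inverted positives. This has probability $(b/\nu)^2$. The waiting time $N$ for the second relevant round is independent of what the relevant rounds deliver, and

$$\mathbb P(N=i)=(i-1)\nu^2(1-\nu)^{i-2},\qquad i\ge2 .$$

Thus $\mathbb EN=2/\nu$ and $\mathbb E[1/(N-1)]=\nu$. The latter is the inverse sampling identity of Haldane (1945). With Jensen's inequality, these give

$$\mathbb EN^{-1}\le\nu,\qquad\sqrt{\nu/2}\le\mathbb EN^{-1/2}\le\sqrt\nu .$$

Given an update, $c=N^{-1/2}$, and the positive feature is independent of $N$ with mean $\bar{\boldsymbol x}(\xi)$.

Each arrival is independent of the state at the start of its round. So the expected number of anchors installed in $d\xi$ during the epoch is $U(\xi)\,\mu_-(d\xi)$. At most one anchor produces an update. Summing over anchors gives

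$$\mathbb E_-c^2=\int U\,(b/\nu)^2\,\mathbb EN^{-1}\,d\mu_-\le J_- .$$

The same sum gives the formula for $\mathbb E_-\boldsymbol z$ with $W:=U\,(b/\nu)^2\,\mathbb EN^{-1/2}$, which satisfies the stated bounds.

It remains to prove monotonicity. The factor $(b/\nu)^2\,\mathbb EN^{-1/2}$ is the expected step produced by a newly installed anchor. Run two anchors $\xi\prec\xi'$ on the same future stream, and suppose $\xi$ produces an update at age $N$. Until then, no stop symbol and no negative above $\xi'$ has arrived. Both positives inverted with $\xi$ are also inverted with $\xi'$. So $\xi'$ produces an update at age at most $N$, and its step is at least as large. Since $U$ is also nondecreasing, so is $W$. ∎

### D.3 Proof of Lemma 3

Among sets of positives with $\mu_+$-mass $b$, the integral of $\langle\boldsymbol u,\boldsymbol x\rangle$ is smallest on the lowest $\boldsymbol u$-scores. Hence

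$$\langle\boldsymbol u,\bar{\boldsymbol x}(\xi)\rangle\ge\frac1b\int_0^bQ^+(r/\lambda_+)\,dr .$$

For $t\ge0$, the set $A_t:=\{W>t\}$ is an upper set for $\prec$, by Lemma 2. On $A_t$, the variable $a$ is therefore distributed as Lebesgue measure on $(0,\mu_-(A_t))$. Comparing $A_t$ with the negatives of highest $\boldsymbol u$-score gives

$$\int_{A_t}\langle\boldsymbol u,\boldsymbol x\rangle\,d\mu_-\le\int_0^{\mu_-(A_t)}Q^-(a/\lambda_-)\,da=\int_{A_t}Q^-\big(a(\xi)/\lambda_-\big)\,d\mu_-(\xi).$$

Integrating over $t$ gives $\int W\langle\boldsymbol u,\boldsymbol x\rangle\,d\mu_-\le\int WQ^-(a/\lambda_-)\,d\mu_-$. Substituting both estimates into Lemma 2, we obtain

$$\begin{aligned}\mathbb E_-\langle\boldsymbol u,\boldsymbol z\rangle&\ge\int\frac Wb\int_0^b\Delta_{\boldsymbol u}\Big(\frac r{\lambda_+},\frac a{\lambda_-}\Big)\,dr\,d\mu_-\\&\ge\int\frac Wb\int_0^b\sqrt{r+a}\,\big(1-\ell_{\boldsymbol u}(r,a)\big)\,dr\,d\mu_- .\end{aligned}\tag{6}$$

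For $r\le b$, we have $(W/b)\sqrt{r+a}\le Ub/\nu\le\mathbb E_-\tau$. So the term of (6) containing $\ell_{\boldsymbol u}$ is at least $-\tilde L(\boldsymbol u)\,\mathbb E_-\tau$.

For the other term, $r+a\ge(r/b)(a+b)$ gives $\frac1b\int_0^b\sqrt{r+a}\,dr\ge\frac23\sqrt{a+b}$. Hence, whenever $a+b\ge\delta$,

$$\frac Wb\int_0^b\sqrt{r+a}\,dr\ge\frac{\sqrt2}3\,U\,\frac{b^2}\nu\sqrt{\frac{a+b}\nu}\ge\frac13\,U\,\frac{b^2}\nu .$$

The set $\{a+b<\delta\}$ has $\mu_-$-mass at most $\delta$, and $Ub^2/\nu\le\delta\,\mathbb E_-\tau$ on it. So this term is at least $(J_--\delta^2\,\mathbb E_-\tau)/3$. ∎

### D.4 Proof of Lemma 4

Let $F(\xi)$ be the probability that an independent tagged sample lies below $\xi$. For a random tagged sample, $F$ is uniform on $[0,1]$. So $t\mapsto\mu_+\{F\le t\}$ rises continuously from $0$ to $\lambda_+$, and $t\mapsto\mu_-\{F>t\}$ falls continuously from $\lambda_-$ to $0$. Choose $t_0$ at which they take a common value $h\ge0$.

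Call a positive *special* if $F\le t_0$, and a negative *special* if $F>t_0$. Every special positive is inverted with every special negative. Also, every inverted pair contains a special sample. Let $I_-$ be the integral of $b$ against $\mu_-$ over the special negatives, and define $I_+$ symmetrically. Then

$$\varepsilon(\boldsymbol w)\le I_-+I_+ .\tag{7}$$

**Lower bound on $J$.** Let $\sigma=-1$, and let $\xi$ be a special negative. Until a special sample or a stop symbol arrives, no inversion occurs and any anchor lies below $\xi$. Hence $U(\xi)\ge1/(2h+\delta)$.

Moreover, $a(\xi)\le h\le b(\xi)$, so $b^2/\nu\ge b/3$ whenever $b\ge\delta$. If some special negative has $b<\delta$, then $h<\delta$, and all such negatives contribute at most $\delta^2$ to $I_-$. Therefore

$$J_-\ge\frac{I_--\delta^2}{3(2h+\delta)} .$$

The symmetric bound holds for $J_+$. With (7), this gives

$$\varepsilon(\boldsymbol w)-2\delta^2\le6(2h+\delta)\,J(\boldsymbol w).\tag{8}$$

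**Upper bound on $\mathbb E\tau$.** The stop symbol gives $\delta\,\mathbb E_\pm\tau\le1$. Now let $h>0$ and $\sigma=-1$. We claim that the epoch is over once three successive special samples have labels $(-,+,+)$. Indeed, if the epoch is still running after the first of them, its anchor is special. Only another special negative can replace that anchor, and both special positives are inverted with it.

The labels of special samples are independent fair signs, and one special sample arrives every $1/(2h)$ rounds on average. Each disjoint triple of special samples has the required labels with probability $1/8$. Thus $\mathbb E_-\tau\le24/(2h)$, and the same holds for $\sigma=+1$.

In all cases $(2h+\delta)\,\mathbb E\tau\le25$. Multiplying (8) by $\mathbb E\tau$ completes the proof. ∎
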